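# Optimal releases in space and time for time-periodic bistable equations with a low threshold, application to population replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the number of individuals that must be released to replace a population living in the plane, in a seasonal habitat. The dynamics is a time-periodic bistable reaction-diffusion equation, and the release may be distributed freely in space and time. We solve this problem in the limit where the fitness cost $\lambda$ of the released type, and with it the invasion threshold, tends to zero. The minimal release is of order $1/\ln(1/\lambda)$, and we expand its inverse up to $o(1)$. All nearly optimal strategies converge to a single instant release, made at an explicit date, with a unique compactly supported profile. In a constant habitat this profile is a Bessel function. The proof represents an arbitrary schedule as an average of instant releases, by moving it along a Brownian path. For *Wolbachia* in a constant habitat, we also prove that a single release is never exactly optimal when $\lambda$ is small: two releases are strictly cheaper, contrary to what happens without diffusion.

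**Keywords:** bistable reaction-diffusion equation, time-periodic equation, optimal control, population replacement, *Wolbachia*

**MSC:** 35K57, 49J20, 49N25, 92D25

## 1 Introduction and main results

### 1.1 Biological motivation

A replacement program has to decide when to release, where, and how much. Nadin, Nahmani and Vauchelet [16] study a well-mixed population in a seasonal habitat. They restrict the control to one instant release and find its best date. For nonlinearities with separated variables and a positive time factor, they also show that two releases cannot do better.

Dispersal changes the question. A release that is too spread out is diluted. A release that is too concentrated is wasted, because each new individual has less effect where the released type is already frequent. Releasing gradually might avoid both losses.

Sharp thresholds along monotone families of initial data are known [17]. Successful spatial protocols are given in [4], [19] and [5], and the last paper leaves the construction of optimal ones open. The works [9], [14] and [15] optimize a single release at the initial time, and obtain existence results and optimality conditions. The closest to our problem is [15], which characterizes the cheapest threshold datum on the line through an adjoint state. The effects of fragmenting or symmetrizing the datum are studied in [2] and [1]. To our knowledge, neither the minimal cost nor the best strategy has been determined when the release is free in both space and time, even in a constant habitat.

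We determine both for low thresholds. The results are asymptotic, and the optimal strategy at a fixed threshold remains unknown.

### 1.2 Optimal control problem

**Control equation.** Let $p$ be the proportion of the released type, $K$ the carrying capacity and $u$ the release rate. We add diffusion to the equation of [16]:
$$
\partial_t p=\Delta p+f_\lambda(t,p)+\frac{u(t,x)}{K(t)}\,g_\lambda(p)\quad\text{in }(0,\infty)\times\mathbb R^2,\qquad p(0,\cdot)=0. \tag{1}
$$
A diffusivity $D\neq1$ would multiply lengths by $\sqrt D$ and costs by $D$. We write $\langle\cdot\rangle$ for the mean over a period $T$. For small $\lambda\ge0$ we assume the following.

**(H1)** $f_\lambda$ is $T$-periodic in $t$ and vanishes at $p=0$ and $p=1$. The functions $\partial_p^jf_\lambda$, $0\le j\le3$, are continuous and bounded uniformly in $\lambda$. The functions $g_\lambda$ are decreasing and bounded in $C^2([0,1])$, with $g_\lambda(0)=1$ and $g_\lambda(1)=0$. The function $K$ is continuous, positive and $T$-periodic.

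**(H2)** $\langle\partial_pf_\lambda(\cdot,0)\rangle=-\lambda$. The quantities $\partial_pf_\lambda(t,0)$, $\partial_p^2f_\lambda(t,0)$ and $g_\lambda'(0)$ are uniformly within $O(\lambda)$ of their values at $\lambda=0$.

**(H3)** $\partial_p^2f_0(\cdot,0)$ is nonnegative and not identically zero, and $g_0'(0)<0$.

**(H4)** For every $\delta>0$ and all small enough $\lambda>0$, any solution of $p'=f_\lambda(t,p)$ that takes a value in $[\delta,1]$ tends to $1$.

Let $\phi_\lambda>0$ be the $T$-periodic solution of $\phi'=(\partial_pf_\lambda(t,0)+\lambda)\phi$, normalized so that
$$a_\lambda:=\tfrac12\phi_\lambda\,\partial_p^2f_\lambda(\cdot,0)\quad\text{has mean }1.$$
Set $k=K\phi_0$ and $k_*=\min k$.

**(H5)** Either $k$ has exactly one minimizer $t_*$ in $(0,T]$, or $K$ and $f_0$ do not depend on $t$. In the second case we set $t_*=T$.

**Admissible controls.** A *strategy* is a measure $u=u_0\,dt\,dx+\sum_{i=1}^n\delta_{t_i}\otimes U_i$, with $0\le u_0\in L^1\cap L^\infty(\mathbb R_+\times\mathbb R^2)$, $t_i>0$ and $0\le U_i\in C_c(\mathbb R^2)$. As in [9] and [16], an instant release acts through
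$$G(p(t_i^+))=G(p(t_i^-))+U_i/K(t_i),\qquad G(p)=\int_0^p\frac{dq}{g_\lambda(q)}.$$
The strategy *succeeds* if $p(t,\cdot)\to1$ locally uniformly as $t\to\infty$. We write $|u|$ for the total mass of a nonnegative measure or density, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^2)$. The problem is
$$\boxed{\,C_\lambda^*=\inf\{\,|u| : u\text{ succeeds}\,\}.\,}$$

### 1.3 Equation without control

Let $H_t(x)=(4\pi t)^{-1}e^{-|x|^2/4t}$ and $\mathcal L=\partial_t-\Delta+\lambda$. At low proportions we compare (1) with
$$\mathcal LV=V^2\quad\text{in }(0,\infty)\times\mathbb R^2. \tag{2}$$
A datum $0\le\sigma\in L^1\cap L^\infty$ is *global* if its solution does not blow up. Let $m(\lambda)=\sup\{M: MH_1\text{ is global}\}$.

**Proposition 1.** *There is a universal constant $c_0$ such that, as $\lambda\to0$,*
$$\frac{8\pi}{m(\lambda)}=\ln\frac1\lambda+2\ln\frac43\,\ln\ln\frac1\lambda+c_0+o(1).$$

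We abbreviate $m=m(\lambda)$. Proposition 1 implies that, for fixed $s>0$,
$$m(\lambda s)=m+\frac{\ln s}{8\pi}\,m^2+o(m^2). \tag{3}$$

### 1.4 Asymptotic minimization problem

Set $\beta=-g_0'(0)\phi_0(t_*)$ and $a_*(s)=a_0(t_*+s)$. For a probability density $\rho\in L^2(\mathbb R^2)$ and $\tau\ge1$, define
$$\mathcal E_\tau(\rho)=\frac\beta2\|\rho\|^2-\int_0^\tau a_*(s)\|H_s*\rho\|^2ds+\frac{\ln\tau}{8\pi},\qquad \mathcal E=\lim_{\tau\to\infty}\mathcal E_\tau .$$
Both functionals are set to $+\infty$ on the other probability measures. The limit exists by (11) below. The first term is the loss by saturation, the second is the gain by nonlinear growth, and the third is the correction (3).

**Proposition 2.** *Up to translation, $\mathcal E$ has a unique minimizer $\rho_*$. It is Lipschitz, radial and nonincreasing, and its support is a disc of radius $R_*<\infty$. If $a_*\equiv1$, then $R_*=j_0\sqrt\beta$, where $j_0$ is the first zero of the Bessel function $J_0$, and $\rho_*$ is proportional to $J_0(|x|/\sqrt\beta)$ on this disc.*

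We write $\mathcal E_*=\mathcal E(\rho_*)$.

**Theorem 1.** *Assume (H1)–(H5) and let $\lambda\to0$.*

*(i) The minimal cost satisfies*
$$\frac{8\pi k_*}{C^*_\lambda}=\ln\frac1\lambda+2\ln\frac43\,\ln\ln\frac1\lambda+c_0-8\pi\mathcal E_*+o(1).$$

*(ii) For every $\delta>0$, the single release $\bigl(C^*_\lambda+\delta(\ln\lambda)^{-2}\bigr)\,\delta_{t_*}\otimes\rho_*$ succeeds when $\lambda$ is small.*

*(iii) Let $u_\lambda$ be successful strategies with $|u_\lambda|=C^*_\lambda+o((\ln\lambda)^{-2})$. Then there are points $(t_\lambda,x_\lambda)$ such that*
$$\frac{u_\lambda(t_\lambda+\cdot,\,x_\lambda+\cdot)}{|u_\lambda|}\longrightarrow\delta_0\otimes\rho_*\quad\text{narrowly}.$$
*In the first case of (H5), one can take $t_\lambda\in t_*+T\mathbb Z$.*

*Remark 1.* By (iii), it is suboptimal to divide the stock in fixed proportions between two distant sites, or between the best seasons of two different years.

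*Remark 2.* Let $p^T$ be a periodic solution of $p'=f_\lambda(t,p)$ in $(0,1)$. Hypothesis (H4) and identity (9), evaluated at the extrema of $z$, give $p^T\sim\lambda\phi_0$. Hence $t_*$ is the limit of the optimal dates of [16] in the first case of (H5). Moreover,
$$C^*_\lambda\sim\frac{8\pi}{\lambda\ln(1/\lambda)}\ \min_t K(t)G(p^T(t)).$$
The spatial cost is thus the cost found in [16] multiplied by an effective area.

### 1.5 One release or two

Theorem 1(ii) cannot be improved to exact optimality.

**Theorem 2.** *Consider the Wolbachia model (19) with constant $K$. For every small enough $\lambda>0$, some successful strategy with two instant releases costs strictly less than the infimum over all successful single instant releases.*

The conclusion of [16, Proposition 8] therefore fails in the presence of diffusion.

### 1.6 Outline of the article

Section 2 studies (2) and proves Proposition 1. Section 3 proves Proposition 2 and Theorem 1. Its two main steps are the smoothing argument of Subsection 3.4, which bounds any strategy by a mixture of global solutions of (2), and the Brownian representation of Subsection 3.2. Section 4 treats *Wolbachia* and proves Theorem 2.

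Several tools are classical. We use the convexity of the set of global data (see [13]), the supersolution of [20], and a doubling argument as in [18]. The order of $m(\lambda)$ reflects the critical lifespan bounds of [11]. The slow evolution of the mass in Subsection 2.3 is in the spirit of [6]. Functionals like $\mathcal E$ are familiar in aggregation-diffusion [8], and our uniqueness proof adapts the eigenvalue method of [7] and [10].

Throughout, $c$ and $C$ denote positive constants independent of $\lambda$.

## 2 Equation without control

### 2.1 Ignition and a universal bound

We use two results of [3] on $\partial_tw=\Delta w+F(w)$ in $\mathbb R^2$.

* If $F(w)=w^2(1-w)$, every nonzero solution with values in $[0,1]$ tends to $1$ locally uniformly.
* Let $F$ be bistable, with zeros $0<\theta_-<\theta_+$ and $\int_0^{\theta_+}F>0$, and let $\eta\in(\theta_-,\theta_+)$. The solution starting from $\eta$ times the indicator of a large enough disc tends to $\theta_+$ locally uniformly.

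Take $F(w)=w^2(1-w)-\theta w$. We combine the first result at $\theta=0$, continuous dependence on $\theta$ over a finite time, and the second result at $\theta=1/8$. This gives:

**(A)** For each nonzero datum $0\le w_0\le1$ there is $\theta_0\in(0,1/8]$ such that $\liminf_{t\to\infty}w\ge1/2$ locally uniformly whenever $0\le\theta\le\theta_0$.

**Lemma 1.** *There is a universal $\theta_0\in(0,1/8]$ with the following properties.*

*(i) Let $h\ge\lambda/\theta_0$. Let $V$ solve (2), with $0\le V\le2h$ on $[t_0-1/h,t_0]$ and $\|V(t_0)\|_\infty\ge h$. Let $z\ge0$ be bounded on bounded time intervals, with $z(t_0)\ge V(t_0)$ and $\mathcal Lz\ge z^2-z^3/h$ for $t>t_0$. Then $\liminf_{t\to\infty}z\ge h/2$ locally uniformly.*

*(ii) Every nonnegative global solution of (2) satisfies $V\le\lambda/\theta_0+2/t$.*

*Proof.* (i) Duhamel's formula gives $\|\nabla V(t_0)\|_\infty\le Ch^{3/2}$. So $V(t_0)\ge h/2$ on a disc of radius $c/\sqrt h$, centered at some $x_0$. Apply (A) and the comparison principle to $h^{-1}z(t_0+t/h,x_0+x/\sqrt h)$.

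(ii) By Jensen's inequality, $y(r)=(H_{s-r}*V(t+r))(x)$ satisfies $y'\ge y^2-\lambda y$ on $[0,s]$. Since $y$ stays finite, $H_s*V(t)\le\lambda+1/s$ for all $s,t>0$. The conclusion of (i) is therefore impossible for $z=V$.

Suppose that $h_0=\|V(t_0)\|_\infty\ge\max(\lambda/\theta_0,2/t_0)$. By (i), there is $t_1\in[t_0-1/h_0,t_0]$ with $h_1=\|V(t_1)\|_\infty>2h_0$. The pair $(t_1,h_1)$ satisfies the same inequality as $(t_0,h_0)$. Iterating, we find that $V$ is unbounded on $[0,t_0]$, a contradiction. ∎

### 2.2 The gauge of global data

Define $N(\sigma)=\inf\{n>0:\sigma/n\text{ is global}\}$. It is monotone, homogeneous and translation invariant. By Lemma 1(ii) and continuous dependence, $\sigma$ is global if and only if $N(\sigma)\le1$.

An average of global solutions is a supersolution of (2) by Jensen's inequality, and it obeys the bound of Lemma 1(ii). Hence
$$N\Bigl(\int\sigma_\omega\,d\pi(\omega)\Bigr)\le\int N(\sigma_\omega)\,d\pi(\omega)\quad\text{for positive measures }\pi. \tag{4}$$
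The scaling $V\mapsto sV(st,\sqrt s\,x)$ gives $N(H_s)=1/m(\lambda s)$. By (4), $N(H_s*\sigma)\le|\sigma|/m(\lambda s)$.

The solution with datum $\sigma$ satisfies
$$V(t)\le\frac{H_t*\sigma}{1-\int_0^t\|H_s*\sigma\|_\infty ds} \tag{5}$$
as long as the denominator is positive, because the right side is a supersolution. It follows that
$$N(\sigma)\le N(H_\tau*\sigma)+\int_0^\tau\|H_s*\sigma\|_\infty ds,\qquad
\frac1{m(\lambda s)}\le\frac1{m(\lambda t)}+\frac1{4\pi}\ln\frac ts\quad(s\le t). \tag{6}$$
In particular $1/m\le C+\ln(1/\lambda)/(4\pi)$, so $\lambda=O(m^n)$ for every $n$. Also, $m(\lambda)$ is nondecreasing. It tends to $0$ with $\lambda$, by Lemma 1(ii) and (A) applied to $w_0=\min(MH_1,1)$.

Convexity also gives a lower bound for $N$.

**Lemma 2.** *If $0\le\sigma\le AH_\tau$ and $|\sigma|=(1-\varepsilon)A$, then*
$$N(\sigma)\ge\frac{|\sigma|}{m(\lambda\tau)}-\frac{A\varepsilon}{4\pi}\ln\frac e\varepsilon .$$

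*Proof.* The function $\sigma'=AH_\tau-\sigma$ has mass $A\varepsilon$, and $4\pi\|H_s*\sigma'\|_\infty\le A\min(1/\tau,\varepsilon/s)$. Bound $N(\sigma')$ by (6), and use $N(\sigma)\ge N(AH_\tau)-N(\sigma')$. ∎

### 2.3 The critical mass, proof of Proposition 1

Let $M$ be small. Let $\Psi_M=\Psi$ solve $\partial_t\Psi=\Delta\Psi+\Psi^2$ with $\Psi(1)=MH_1$. We work on $1\le t\le e^{2/M}$, where (5) gives $\Psi\le2MH_t$. The mass $\mathsf M(t)=|\Psi(t)|$ satisfies $\mathsf M'=\|\Psi\|^2\le CM^2/t$.

**Gaussian structure.** Products and convolutions of centered Gaussians are multiples of centered Gaussians. Expanding Duhamel's formula in powers of $M$ therefore gives $\Psi(t)=\int H_r\,d\pi_t(r)$, with $\pi_t$ a positive measure on $(0,t]$. Put
$$\mathcal R(t)=\Psi(t)-\mathsf M(t)H_t=\int_1^t\bigl[H_{t-s}*\Psi(s)^2-\mathsf M'(s)H_t\bigr]ds .$$
For $q=2$ and $q=\infty$, the bracket is $O(M^2t^{-2+1/q})$ in $L^q$. When $s\le t/2$, this holds because its first term is a mixture of the $H_r$, $t-s\le r\le t$, of mass $\mathsf M'(s)$. When $s\ge t/2$, it follows from $\Psi^2\le CM^2H_{s/2}/s$. Hence
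$$\|\mathcal R(t)\|_\infty\le CM^2/t,\qquad\|\mathcal R(t)\|^2\le CM^4/t .$$

Since $H_r\le(t/r)H_t$, we have $\Psi(t)\le AH_t$, where
$$A=\int\frac tr\,d\pi_t(r)=4\pi t\,\Psi(t,0)=\mathsf M(t)+O(M^2).$$
Lemma 2 bounds $N(\Psi(t))$ from below. Inequalities (4), (6) and $\ln(t/r)\le t/r-1$ bound it from above. Together they give, uniformly in $\lambda$,
$$N(\Psi(t))=\frac{\mathsf M(t)}{m(\lambda t)}+O(M^2|\ln M|). \tag{7}$$

**Evolution of the mass.** We have $\mathsf M'=\mathsf M^2/(8\pi t)+2\mathsf M\int H_t\mathcal R+O(M^4/t)$, and
$$\int H_t\mathcal R(t)=\int_1^t\!\!\int\Psi(s,y)^2\Bigl[H_{2t-s}(y)-\frac1{8\pi t}\Bigr]dy\,ds .$$
The bracket is $O((s+|y|^2)/t^2)$. Moreover $\Psi^2=\mathsf M(s)^2H_s^2+O(M^3H_s/s)$ and $\mathsf M(s)^2=\mathsf M(t)^2+O(M^3\ln(t/s))$. Using $H_s^2=H_{s/2}/(8\pi s)$, we obtain
$$\int H_t\mathcal R(t)=\frac{\mathsf M(t)^2}{(8\pi)^2t}\int_1^t\frac{ds}{4t-s}+O(M^3/t).$$
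Let $c_1=2\ln(4/3)$ and $y=8\pi/\mathsf M$. Then $ty'=-1-c_1/y+O(M^2+M/t)$. With $\Gamma(y)=y-c_1\ln y$, integration gives
$$\Gamma(8\pi/\mathsf M(t))=\Gamma(8\pi/M)-\ln t+O(M). \tag{8}$$

**Recursion.** Let $1\le s\le e^{1/m}$, so that $\lambda s=O(\sqrt\lambda)$. Set $M_-=me^{-\lambda s}$ and $M_+=m+m^3$.

On $[1,s]$, the function $e^{\lambda(s-t)}\Psi_{M_-}$ is a subsolution of (2) starting below $mH_1$. The function $\Psi_{M_+}$ is a supersolution starting from a datum that is not global. Thus $N(\Psi_{M_-}(s))\le1\le N(\Psi_{M_+}(s))$. By (7) and (8),
$$\Gamma\Bigl(\frac{8\pi}{m(\lambda s)}\Bigr)+\ln(\lambda s)=\Gamma\Bigl(\frac{8\pi}{m(\lambda)}\Bigr)+\ln\lambda+O(m|\ln m|).$$

Given small $\lambda<\lambda'$, go from $\lambda$ to $\lambda'$ by steps of maximal size $s=e^{1/m}$, followed by one shorter step. By the last formula, each maximal step multiplies $m$ by at least a fixed factor greater than $1$. The errors therefore sum to $O(\sqrt{m(\lambda')})$. So $\Gamma(8\pi/m(\lambda))+\ln\lambda$ has a limit $c_0$, and inverting $\Gamma$ ends the proof. ∎

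**Lemma 3.** *Fix $s\ge1$ and $\varepsilon>0$. For small $\lambda$, the solution $V$ of (2) with datum $m(\lambda s)H_s$ satisfies $V\le Cm$ and $\int_0^\infty\!\!\int e^{-\varepsilon\lambda t}V^3\le Cm^3$.*

*Proof.* For $t\le m^{-4}$, (3) and (5) give $V\le2mH_{t+s}$. This range contributes $O(m^3)$ to the integral.

For $t\ge m^{-4}$, Lemma 1(ii) gives $V\le C(\lambda+1/t)$. Inserting this bound in (2) gives $V\le t^Ce^{C\lambda t}H_{t+s}$. Integrating the minimum of the two bounds, we get
$$\int V(t)^3\le C(\lambda+1/t)^3\,t\,(\ln t+\lambda t)\le C(1+\lambda t)^4\,t^{-2}\ln t .$$
With the weight $e^{-\varepsilon\lambda t}$, this range contributes $O(m^4|\ln m|)$. ∎

## 3 Optimal control problem

### 3.1 Two reductions

**Lemma 4.** *Every successful strategy is a narrow limit of successful strategies without instant releases.*

*Proof.* At each $t_i$, choose $\chi\in C_c^\infty$ above $p(t_i^+)-p(t_i^-)$, uniformly close to it, and supported in a fixed disc. On $(t_i-\varepsilon,t_i)$, set $\tilde p=p+(t-t_i+\varepsilon)\chi/\varepsilon$. On this interval, replace the instant release by the additional rate
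$$K\,\bigl(\chi/\varepsilon+C_\chi\mathbf 1_{\operatorname{supp}\chi}\bigr)/g_\lambda(\tilde p).$$
Set $\tilde p=p$ at all other times. For $C_\chi$ large, independently of $\varepsilon$, the function $\tilde p$ is a subsolution for the new control, with downward jumps only. So the new control succeeds.

As $\varepsilon\to0$, the added rate tends to $\delta_{t_i}\otimes K(t_i)[G(p(t_i^-)+\chi)-G(p(t_i^-))]$. This is arbitrarily close to $\delta_{t_i}\otimes U_i$. ∎

Next, set $v=p/\phi_\lambda$ and $\nu=ug_\lambda(p)/(K\phi_\lambda)$. Then $0\le v\le C$ and, away from instant releases,
$$\mathcal Lv=F+\nu,\qquad F=a_\lambda v^2+O(v^3).$$
Let $B=B_\lambda$ be the periodic primitive of $a_\lambda-1$ with minimum $0$. Suppose that $w\ge0$ solves $\mathcal Lw=a_\lambda w^2+S$. A direct computation shows that $z=w/(1+Bw)$ solves
$$\mathcal Lz=(1+\lambda B)z^2+\frac S{(1+Bw)^2}+\frac{2B|\nabla w|^2}{(1+Bw)^3}. \tag{9}$$

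### 3.2 Brownian representation and optimal profile, proof of Proposition 2

Let $(X_t)_{t\in\mathbb R}$ be a two-sided planar Brownian motion, such that $X_t-X_s$ has density $H_{|t-s|}$. For a finite measure $\sigma\ge0$ on $\mathbb R\times\mathbb R^2$, let $\rho^\sigma$ be its image under $(t,x)\mapsto x+X_t$. This is a random measure on $\mathbb R^2$ with the same mass as $\sigma$.

**Lemma 5.** *Let $0\le\sigma\in L^1\cap L^\infty(\mathbb R_+\times\mathbb R^2)$, and let $\ell_\sigma$ solve $\mathcal L\ell_\sigma=\sigma$ with $\ell_\sigma(0)=0$. Then*
$$0\le\mathbb E\|\rho^\sigma\|^2-2\iint\ell_\sigma\sigma\le\lambda|\sigma|^2 .$$
*Let moreover $\tau\in T\mathbb N$, and let $\alpha\ge0$ be continuous and $T$-periodic. Suppose that $\alpha(t+r)\le\bar\alpha(r)$ for all $r$ whenever $\sigma(t,\cdot)\ne0$. Then*
$$\int_0^\infty\alpha(t)\bigl(\|\ell_\sigma\|^2-\|H_\tau*\ell_\sigma\|^2\bigr)dt\le\int_0^\tau\bar\alpha(r)\,\mathbb E\|H_r*\rho^\sigma\|^2dr .$$

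*Proof.* For two times $s,t$, put $h=|t-s|$ and $P(r)=\int\sigma(t)\,H_r*\sigma(s)\,dx\ge0$. Tonelli's theorem gives, for $r\ge0$,
$$\mathbb E\|H_r*\rho^\sigma\|^2=\iint P(h+2r)\,ds\,dt,\qquad 2\iint\ell_\sigma\sigma=\iint e^{-\lambda h}P(h)\,ds\,dt .$$
The first claim follows from $(1-e^{-\lambda h})H_h\le\lambda$. The left side of the second claim equals
$$\iint\int_0^\infty\alpha(\max(s,t)+r)\,e^{-\lambda(h+2r)}\bigl[P(h+2r)-P(h+2r+2\tau)\bigr]dr\,ds\,dt .$$
Since $\alpha$ is $\tau$-periodic, the subtracted integral is at least the part $r\ge\tau$ of the first one. The remaining part $r\le\tau$ is bounded as claimed. ∎

For a probability measure $\rho$, one has
$$\|H_s*\rho\|^2\le\min\bigl(\|\rho\|^2,\,1/(8\pi s)\bigr). \tag{10}$$
Since $\langle a_*\rangle=1$, for $1\le\tau\le\tau'$ one also has
$$\mathcal E_{\tau'}(\rho)-\mathcal E_\tau(\rho)=\int_\tau^{\tau'}a_*(s)\Bigl(\frac1{8\pi s}-\|H_s*\rho\|^2\Bigr)ds+O(1/\tau). \tag{11}$$
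The integrand is nonnegative, and the error does not depend on $\rho$. Using (10) on $(0,1)$ and (11) on $(1,\tau)$, we get
$$\mathcal E_\tau(\rho)\ge\frac\beta4\|\rho\|^2+\iint\Omega_\tau(x-y)\,d\rho\,d\rho-C,\qquad\Omega_\tau(x)=\int_1^\tau a_*(s)\frac{1-e^{-|x|^2/8s}}{8\pi s}ds. \tag{12}$$
Here $C$ is independent of $\tau\in[1,\infty]$, with the convention $\mathcal E_\infty=\mathcal E$.

**Lemma 6.** *Let $\tau_j\in[1,\infty]$ tend to $\infty$. Let $\mu_j$ be probability measures on $\mathbb R\times\mathbb R^2$ with $\sup_j\mathbb E\,\mathcal E_{\tau_j}(\rho^{\mu_j})<\infty$. After translations and extraction, $\mu_j$ converges narrowly to a probability measure $\mu$, and*
$$\mathbb E\,\mathcal E(\rho^\mu)\le\liminf_j\mathbb E\,\mathcal E_{\tau_j}(\rho^{\mu_j}).$$

*Proof.* Translating $\mu_j$ does not change the law of $\mathcal E_{\tau_j}(\rho^{\mu_j})$. By (12) and averaging, we can translate it so that $\int\mathbb E\,\Omega_{\tau_j}(x+X_t)\,d\mu_j(t,x)\le C$. The integrand is nonnegative and tends to $\infty$ when $j$ and $|t|+|x|$ both do. Hence $(\mu_j)$ is tight, and we extract a limit $\mu$.

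For each continuous path $X$, we then have $\rho^{\mu_j}\to\rho^\mu$ narrowly. For fixed finite $\tau$, the functional $\mathcal E_\tau$ is narrowly lower semicontinuous on bounded sets of $L^2$, by (10) and dominated convergence. Together with (12) and the bound $\mathcal E_{\tau_j}\ge\mathcal E_\tau-C/\tau$, this gives $\mathcal E(\rho^\mu)\le\liminf\mathcal E_{\tau_j}(\rho^{\mu_j})$. Fatou's lemma concludes. ∎

*Proof of Proposition 2.*

**Existence and shape.** Lemma 6, applied to $\mu_j=\delta_0\otimes\rho_j$, gives a minimizer $\rho$. The strict Riesz rearrangement inequality [12, Theorem 3.9] says that symmetrization strictly increases $\|H_s*\rho\|$ unless $\rho$ is a translate of a radial nonincreasing function. So we may assume that $\rho$ is radial and nonincreasing.

By (11) and monotone convergence,
$$\mathcal E(\rho)=\frac\beta2\|\rho\|^2+\int\rho\,W*\rho,\qquad W(x)=\lim_{\tau\to\infty}\Bigl(\frac{\ln\tau}{8\pi}-\int_0^\tau a_*(s)H_{2s}(x)\,ds\Bigr).$$
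The kernel $W$ is radial and strictly increasing. It tends to $\infty$ at infinity and satisfies $|\nabla W|\le C/|x|$. The first variation gives
$$\beta\rho=2(\mathcal E_*-W*\rho)_+ .$$
The function $W*\rho$ is bounded below and tends to $\infty$. So $\rho$ is bounded and compactly supported, and therefore Lipschitz. The set $\{\rho>0\}$ is a disc $\mathbb D_R$.

**Uniqueness.** Let $\mathbb D_R^+=\mathbb D_R\cap\{x_1>0\}$ and $y^\dagger=(-y_1,y_2)$. The function $\psi=-\partial_1\rho$ is odd in $x_1$. On $\mathbb D_R^+$ it is nonnegative and nonzero, and
$$\beta\psi(x)=2\int_{\mathbb D_R^+}\bigl[W(x-y^\dagger)-W(x-y)\bigr]\psi(y)\,dy .$$
This kernel is positive, symmetric and square integrable. Its largest eigenvalue $\Lambda(R)$ is therefore simple, has a positive eigenfunction, and is the only eigenvalue with a nonnegative eigenfunction. Thus $\beta=\Lambda(R)$. The Rayleigh quotient reads
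$$\Lambda(R)=\max\Bigl\{\frac2{\|\psi\|^2}\int_0^\infty a_*(s)\|H_s*\psi\|^2ds\ :\ 0\neq\psi\in L^2(\mathbb D_R)\text{ odd in }x_1\Bigr\}. \tag{13}$$
Since maximizers are nonzero almost everywhere in $\mathbb D_R$, the function $\Lambda$ is strictly increasing. This determines $R$, then $\psi$ up to a factor, and then $\rho$.

**The case $a_*\equiv1$.** Here $W=(4\pi)^{-1}\ln|x|+\text{const}$, so $\beta\Delta\rho+\rho=0$ in $\mathbb D_R$. Thus $\rho$ is the first Dirichlet eigenfunction of $\mathbb D_R$. ∎

### 3.3 Upper bound

Fix $\delta>0$ and let $J=m+m^2(\mathcal E_*+\delta)$. We show that $k_*J\,\delta_{t_*}\otimes\rho_*$ succeeds for small $\lambda$. A large $\tau$ is fixed first, and then $\lambda\to0$. We write $\epsilon_\tau$ for quantities that do not depend on $\lambda$ and tend to $0$ as $\tau\to\infty$.

**The state at time $t_*+\tau$.** The jump rule gives $v(t_*^+)=J\rho_*-\frac\beta2m^2\rho_*^2+O(m^3)\rho_*$. For $0\le s\le\tau$, comparison gives $v(t_*+s)=(1+O_\tau(m))\,mH_s*\rho_*$. Integrating the equation, we find
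$$|v(t_*+\tau)|=m+m^2\Bigl(\delta+\mathcal E_*-\mathcal E_\tau(\rho_*)+\frac{\ln\tau}{8\pi}\Bigr)+O_\tau(m^3).$$
Let $z=v/(1+Bv)$ and $\sigma=z(t_*+\tau)$. The masses of $\sigma$ and $v(t_*+\tau)$ differ by at most $Cm^2/\tau$.

Put $\tau'=\tau+\sqrt\tau$. Then $H_\tau(x-y)\le(\tau'/\tau)e^{|y|^2/(4\sqrt\tau)}H_{\tau'}(x)$. As $\rho_*$ has compact support, $\sigma\le m(1+\epsilon_\tau)H_{\tau'}$. Lemma 2 and (3) now give
$$N(\sigma)\ge1+m\bigl(\delta-\epsilon_\tau-o(1)\bigr)>\gamma:=1+\delta m/2 .$$

**Ignition.** By (9), $\mathcal Lz\ge z^2-C_0z^3$ for some constant $C_0$. Put $h=\delta m/(8C_0)$. For $\tau$ large, $\|\sigma\|_\infty\le h/2$.

The solution $V$ of (2) with datum $\sigma/\gamma$ blows up. Its sup norm first reaches $h$ at a time that is at least $1/h$. Up to that time,
$$\mathcal L(\gamma V)=\gamma V^2\le(\gamma V)^2-C_0(\gamma V)^3,$$
so $z(t_*+\tau+\cdot)\ge\gamma V$. Since $\lambda/h\to0$, Lemma 1(i) gives $\liminf z\ge h/2$ locally uniformly.

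**Replacement.** Let $\xi$ solve $\xi'=f_\lambda(t,\xi)$ with $\xi(t_*)=\phi_\lambda(t_*)h/4$. Apply (9) to $w=\xi/\phi_\lambda$. The resulting function $\zeta$ starts above $h/8$ and satisfies $\zeta'\ge\zeta^2/4$ until it reaches $1/(2C_0)$. Hence $\xi\to1$ by (H4).

We have $p(t_*+nT)\ge\xi(t_*)$ on discs exhausting $\mathbb R^2$. Thus $\liminf_{n}p(t+nT,x)\ge\xi(t)$, locally uniformly in $t\ge t_*$ and $x$. The strategy succeeds.

### 3.4 Lower bound

Let $u$ be a successful strategy without instant releases. Assume that $J=|u|/k_*\le m+(\mathcal E_*+1)m^2$. Fix a large $\tau\in T\mathbb N$.

In this subsection the constants $C$ may depend on $\tau$, while $C_1,C_2,C_3$ do not. All estimates are uniform in $u$.

**Step 1: smoothing.** Let $\bar v=H_\tau*v$ and $\mathcal V=H_\tau*(v^2)-\bar v^2$. We use the identity $H_\tau(x-y)H_\tau(x-y')=H_{\tau/2}(x-\frac{y+y'}2)H_{2\tau}(y-y')$. It gives
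$$\mathcal V=H_{\tau/2}*q,\qquad q(x)=\frac12\int H_{2\tau}(y)\bigl(v(x+\tfrac y2)-v(x-\tfrac y2)\bigr)^2dy\ge0,$$
and $|q|=\|v\|^2-\|\bar v\|^2$. The Cauchy–Schwarz inequality gives $|\nabla\bar v|^2\le\mathcal V/(2\tau)$. Moreover,
$$\mathcal L\bar v=a_\lambda\bar v^2+a_\lambda\mathcal V+H_\tau*(\nu+O(v^3)).$$

Set $\gamma=1+\lambda\max B$ and $z=\gamma\bar v/(1+B\bar v)$. Let $\alpha=a_0+C_1/\tau$, with $C_1$ large enough. By (9),
$$\mathcal Lz\le z^2+H_\tau*S_1+H_{\tau/2}*S_2,\qquad S_1=\gamma(\nu+Cv^3),\quad S_2=\gamma\alpha q .$$

**Step 2: a mixture of global solutions.** Let $\lambda'=(1-1/\tau)\lambda$, $m_1=m(\lambda'\tau)$ and $m_2=m(\lambda'\tau/2)$. Consider (2) with $\lambda'$ in place of $\lambda$, and its global solutions with data $m_1H_\tau$ and $m_2H_{\tau/2}$. Let $V_1$ and $V_2$ be these solutions multiplied by $e^{-\lambda t/\tau}$. Then $\mathcal LV_i\ge V_i^2$. By Lemma 3, $V_i\le Cm$ and $\iint V_i^3\le Cm^3$. Define
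$$Y(t)=\sum_{i=1}^2\frac1{m_i}\int_0^tV_i(t-s)*S_i(s)\,ds,\qquad\Theta(t)=\sum_{i=1}^2\frac1{m_i}\int_0^t|S_i(s)|\,ds .$$
As long as $\Theta\le1$, Jensen's inequality gives $\mathcal LY\ge Y^2+H_\tau*S_1+H_{\tau/2}*S_2$, and hence $z\le Y\le Cm$.

Since $u$ succeeds, this cannot last forever. So $\Theta(t_1)=1$ for some finite $t_1$. From now on, $\nu$ is restricted to $(0,t_1)\times\mathbb R^2$, and space-time integrals are taken over this strip. Jensen's inequality and $\bar v\le Cz$ give, on the strip,
$$\bar v\le Cm,\qquad\iint\bar v^3\le Cm^3. \tag{14}$$

**Step 3: energy estimates.** Introduce the nonnegative quadratic forms
$$[w]^2=\frac12\|w(t_1)\|^2+\iint\bigl(|\nabla w|^2+\lambda w^2\bigr),\qquad\mathcal G(w)=\int_0^{t_1}\alpha\bigl(\|w\|^2-\|H_\tau*w\|^2\bigr)dt .$$
They satisfy $\mathcal G(w)\le C[w]^2$, and $[w]^2=\iint w\,\mathcal Lw$ when $w(0)=0$. Put $Z=m^2+\iint v\nu$.

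On a unit square $Q$, the Gagliardo–Nirenberg inequality reads
$$\int_Qv^3\le C\|v\|_{L^1(Q)}\int_Q|\nabla v|^2+C\|v\|_{L^1(Q)}^3 .$$
Also $\|v\|_{L^1(Q)}\le C\inf_Q\bar v$. Summing over squares and using (14), we get $\iint v^3\le Cm[v]^2+Cm^3$. Since $[v]^2\le Z+C\iint v^3$, it follows that
$$[v]^2\le CZ,\qquad\iint v^3\le CmZ .$$

Write $v=\ell+r$ with $\ell=\ell_\nu$, so that $\mathcal Lr=F$. At each time the mass of $\ell$ is at most $|\nu|\le Cm$. The Gagliardo–Nirenberg inequality on $\mathbb R^2$ gives $\iint\ell^3\le Cm[\ell]^2$. Then $[r]^2\le C\iint(v^3+\ell^3)\le Cm(Z+[r]^2)$. Therefore
$$[\ell]^2\le CZ,\qquad[r]^2+\iint(v^3+\ell^3)\le CmZ. \tag{15}$$

Now let $0\le\sigma\le\nu$. Then $[\ell_\sigma]^2=\iint\ell_\sigma\sigma\le[\ell]^2$. By Lemma 5 and (10), for every $\varepsilon>0$,
$$\mathcal G(\ell_\sigma)\le\varepsilon Z+C_\varepsilon|\sigma|^2. \tag{16}$$

**Step 4: the cost.** By (3), $m_1/m_2=1+O(m)$. The equality $\Theta(t_1)=1$ and (15) therefore give $|\nu|\ge m_1-\mathcal G(\ell)-C\sqrt m\,Z$. Recall that $u=K\phi_\lambda\nu/g_\lambda(p)$ on the strip. We obtain
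$$J\ge m_1+\iint\Bigl(\frac k{k_*}-1\Bigr)\nu+\iint\Bigl(\frac1{g_\lambda(p)}-1\Bigr)\nu-\mathcal G(\ell)-C\sqrt m\,Z. \tag{17}$$
By (H1)–(H3), $1/g_\lambda(p)-1\ge cv$. Also $J-m_1\le Cm^2$. Using (16) with $\varepsilon$ small, we deduce
$$Z=O(m^2),\qquad\iint(k/k_*-1)\nu=O(m^2),\qquad|\nu|=m+O(m^2).$$

Let $\nu'$ be the restriction of $\nu$ to the set $\{v\le\sqrt m,\ k\le(1+\sqrt m)k_*\}$, and let $\ell'=\ell_{\nu'}$. By Markov's inequality, $|\nu-\nu'|=O(m^{3/2})$. Then (16) gives $\mathcal G(\ell-\ell')=o(m^2)$, so $\mathcal G(\ell)=\mathcal G(\ell')+o(m^2)$.

Polarizing the identity $[w]^2=\iint w\mathcal Lw$ and using (15), we have
$$\Bigl|\iint r\nu'\Bigr|\le2[r][\ell']+\iint|F|\,\ell'=O(m^{5/2}).$$
By (H5), wherever $\nu'>0$ we have $1/g_\lambda(p)-1\ge(\beta-o(1))v$ and $\alpha(t+\cdot)\le a_*+C_2/\tau$. Since $v\ge\ell'+r$, inequality (17) becomes
$$J\ge m_1+\beta\iint\ell'\nu'-\mathcal G(\ell')-o(m^2).$$

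**Step 5: reduction to instant releases.** Let $\mu=\nu'/|\nu'|$. We have $u\ge(1-C\lambda)k_*\nu'$ and $|u|\sim k_*|\nu'|$. Hence $u/|u|-\mu\to0$ in $L^1$. Lemma 5 and (3) give
$$\frac{J-m}{m^2}\ge\frac{\ln(\tau-1)}{8\pi}+\mathbb E\Bigl[\frac\beta2\|\rho^\mu\|^2-\int_0^\tau\Bigl(a_*+\frac{C_2}\tau\Bigr)\|H_s*\rho^\mu\|^2ds\Bigr]-o(1).$$
By (10), $\int_0^\tau\|H_s*\rho\|^2ds\le\|\rho\|^2+\ln\tau$. Bounding $\|\rho\|^2$ by (12), we conclude that
$$\frac{J-m}{m^2}\ge\Bigl(1-\frac{C_3}\tau\Bigr)\mathbb E\,\mathcal E_\tau(\rho^\mu)-\frac{C_3\ln\tau}\tau-o(1). \tag{18}$$

### 3.5 Convergence of the optimal control problem, proof of Theorem 1

Consider successful strategies $u_\lambda$ with $J_\lambda=|u_\lambda|/k_*\le m+m^2(\mathcal E_*+o(1))$. Subsection 3.3 shows that such strategies exist, and that those in (iii) satisfy this bound. By Lemma 4, we may assume that they have no instant releases.

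Let $\tau=\tau_\lambda$ tend to $\infty$ so slowly that the errors in Step 5 still vanish. We obtain probability measures $\mu_\lambda$ such that $u_\lambda/|u_\lambda|-\mu_\lambda\to0$ in $L^1$ and, by (18),
$$\mathbb E\,\mathcal E_{\tau_\lambda}(\rho^{\mu_\lambda})\le\frac{J_\lambda-m}{m^2}+o(1)\le\mathcal E_*+o(1).$$
From any sequence $\lambda\to0$, Lemma 6 extracts translates of $\mu_\lambda$ that converge to some $\mu$. Along this subsequence,
$$\mathcal E_*\le\mathbb E\,\mathcal E(\rho^\mu)\le\liminf\frac{J_\lambda-m}{m^2}\le\mathcal E_* .$$
Hence $C^*_\lambda/k_*=m+m^2(\mathcal E_*+o(1))$. With Proposition 1 this gives (i), and with Subsection 3.3 it gives (ii).

The same inequalities show that $\rho^\mu$ is almost surely a translate of $\rho_*$. Its support then has diameter $2R_*$. Suppose that $\operatorname{supp}\mu$ contains two points $(t,x)$ and $(s,y)$ with $t\ne s$. Then $x+X_t$ and $y+X_s$ both belong to $\operatorname{supp}\rho^\mu$. Their distance exceeds $2R_*$ with positive probability, a contradiction.

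So $\mu$ is carried by a single time, and it is a translate of $\delta_0\otimes\rho_*$. This proves the convergence in (iii). Finally, $\mu_\lambda$ is carried by $\{k\le(1+\sqrt m)k_*\}$, which gives the statement on $t_\lambda$. ∎

## 4 Application to population replacement with *Wolbachia*

### 4.1 Scalar control equation

We take the large-fecundity nonlinearities of [16]. For constant $K$, the corresponding spatial equation is derived in [9].

Let $s_h\in(0,1)$ be the rate of cytoplasmic incompatibility and $d>0$ the death rate of wild mosquitoes. Infected mosquitoes have death rate $d_2\ge d$ and relative fecundity $b\in(0,1]$. Then
$$\frac1{g_\lambda(p)}=1+\frac{bp}{(1-p)(1-s_hp)},\qquad
f_\lambda(t,p)=p\,g_\lambda(p)\Bigl[\frac{b\,(d+K'/K)}{1-s_hp}-d_2-\frac{K'}K\Bigr], \tag{19}$$
with $\lambda=d_2-bd$. We fix $s_h$, $d$ and $K$, and let $(b,d_2)\to(1,d)$.

**Proposition 3.** *Let $K\in C^1$ be positive and $T$-periodic, with $K'/K\ge-d$. Assume that $K$ is constant or has one minimizer per period. Then Theorem 1 applies and $t_*$ minimizes $K$. For a diffusivity $D$,*
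$$C_\lambda^*\sim\frac{8\pi D\,\min K}{s_hd\,\ln(1/\lambda)},\qquad R_*\le j_0\sqrt{\frac D{s_hd}} .$$
*Equality holds for $R_*$ exactly when $K$ is constant. If $K$ is not constant and $\lambda$ is small, replacement is strictly cheaper than in the constant habitat of capacity $\min K$.*

The condition $K'/K\ge-d$ says that the habitat does not shrink faster than mosquitoes die.

*Proof.* Both $1-b$ and $d_2-d$ are $O(\lambda)$. So (H1)–(H3) and (H5) hold, with $\phi_0=\beta=1/(s_hd)$ and $a_0=1+K'/(dK)$.

To check (H4), let $\theta=(1-b)/s_h$. Let $\Phi$ be a primitive of $(1-s_hp)/(p\,g_\lambda(p)(p-\theta))$ on $(\theta,1)$. Along a solution of $p'=f_\lambda(t,p)$, as long as $\sqrt\lambda\le p<1$,
$$\bigl(\Phi(p)-s_h\ln K\bigr)'=s_hd_2-\frac{b(d_2-d)}{p-\theta}\ge\frac{s_hd}2 .$$
For fixed $\delta\in(0,1)$, we have $\Phi(\delta)-\Phi(\sqrt\lambda)\to\infty$. A solution that reaches $[\delta,1)$ therefore never falls to $\sqrt\lambda$. Then $\Phi(p)\to\infty$, and so $p\to1$.

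Now write $a_*=1+B_*'$, with $B_*(s)=d^{-1}\ln(K(t_*+s)/\min K)\ge0$. If $K$ is not constant, then for every nonzero $\psi\in L^2$,
$$\int_0^\infty B_*'\,\|H_s*\psi\|^2ds=2\int_0^\infty B_*\,\|\nabla H_s*\psi\|^2ds>0 .$$
Compared with the case $a_*\equiv1$, the minimum $\mathcal E_*$ is thus strictly smaller, and the eigenvalue (13) is strictly larger. Theorem 1(i) and Proposition 2 give the conclusions. ∎

### 4.2 Two releases are cheaper than one, proof of Theorem 2

By scaling, take $K=D=1$. Put $A=s_hd$ and $I(p)=\int G(p)\,dx$. Without control, $\frac d{dt}I(p)=-L(p)$, where
$$L(p)=\int\Bigl(G''(p)|\nabla p|^2+\lambda p-\frac{bAp^2}{1-s_hp}\Bigr)dx,\qquad G''(p)=\frac{b(1-s_hp^2)}{(1-p)^2(1-s_hp)^2}.$$

By the second result of [3] quoted in Subsection 2.1, success is equivalent to $p$ exceeding $1/2$ on a large enough disc at some time after the releases. It is therefore stable under small $L^1$ perturbations of the $U_i$. So we may allow all $0\le U_i\in L^1$ without changing the infima.

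Let $C^{(1)}$ be the infimum over single releases. Then $I(\varphi)\ge C^{(1)}$ for every state $\varphi$ that leads to replacement. We will find a small state $q$, lying below a limit of nearly optimal ones, whose value $I(q)$ grows when it is left alone.

**Step 1: a minimizing sequence.** Fix a small $\lambda$. Take successful single releases in $C_c$, of cost at most $C^{(1)}+j^{-2}$. Along each trajectory, $I\ge C^{(1)}$ and $I'\le CI$. Within time $1/j$, the trajectory thus passes through a state $\varphi_j$ such that
$$L(\varphi_j)\le1/j,\qquad I(\varphi_j)\to C^{(1)} .$$
We have $(G')^2\le CG''$. Apply Nash's inequality $\|y\|^2\le C\|y\|_{L^1}\|\nabla y\|$ to $y=G(\varphi_j)$. Together with $L(\varphi_j)\le1/j$, it gives $\|G(\varphi_j)\|_{H^1}\le Cm$ for large $j$.

By Theorem 1(ii) and (iii), $G(\varphi_j)$ has mass at least $cm$ in some disc of radius $R_*+1$. Since $G(p)\le2p+CG(p)^2$, the same holds for $\varphi_j$. Hence $\int\varphi_j^3\ge cm^3$.

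**Step 2: a small profitable release.** Let $w(p)=\int_0^p(1-s_h\xi)^{-3/2}d\xi$. One checks that
$$G''\ge b\,(w')^2,\qquad p\le w\le Cp,\qquad\frac{p^2}{1-s_hp}=w^2\Bigl(\frac{1+\sqrt{1-s_hp}}2\Bigr)^2\le w^2-\frac{s_h}4p^3 .$$
Set $\mathcal Q(\psi)=\|\nabla\psi\|^2-A\|\psi\|^2$. For large $j$, Step 1 gives $\mathcal Q(w(\varphi_j))\le-cm^3$. The function $\psi_j=(w(\varphi_j)-m^3)_+$ satisfies the same bound with a smaller $c$, and $|\psi_j|\le Cm$.

Take a partition $\sum_n\chi_n^2=1$ made of translates of one cutoff $\chi_0\ge0$ of width $m^{-2}$. Then $\sum_n\mathcal Q(\chi_n\psi_j)\le\mathcal Q(\psi_j)+Cm^5$ and $\sum_n|\chi_n\psi_j|\le Cm$. So one of the pieces $\tilde\psi_j=\chi_n\psi_j$ satisfies
$$\mathcal Q(\tilde\psi_j)+cm^2|\tilde\psi_j|<0 .$$
By Nash's inequality, this forces $|\tilde\psi_j|\ge cm^2$.

Translate so that $\chi_n=\chi_0$. After extraction, $\varphi_j\to\varphi$ and $\tilde\psi_j\to\psi$, weakly in $H^1$ and almost everywhere. The limit $\psi$ is nonzero, bounded and compactly supported, and $\mathcal Q(\psi)\le-cm^2|\psi|$. In particular $\|\nabla\psi\|^2\le C|\psi|$.

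Let $q=m^3\psi$ and $\eta=w^{-1}(m^3)$. Then
$$0\le q\le\tfrac12(\varphi-\eta)_+,\qquad L(q)\le\bigl(-cm^8+Cm^9+\lambda m^3\bigr)|\psi|<0 .$$

**Step 3: the strategy.** Let $q_t$ be the uncontrolled solution with datum $q$. Release $G(q)$, wait a short time $t$, and then release $(G(\varphi_j)-G(q_t))_+$. The resulting state is at least $\varphi_j$, so this strategy succeeds. Its cost is
$$I(\varphi_j)+I(q)-I(q_t)+\int\bigl(G(q_t)-G(\varphi_j)\bigr)_+ .$$
The map $t\mapsto q_t$ is continuous in $H^1\cap L^1$, so $I(q)-I(q_t)=tL(q)+o(t)$. As $j\to\infty$, the upper limit of the last integral is at most $C\int(q_t-\varphi)_+$.

For small $t$ we have $q_t\le2H_t*q\le H_t*(\varphi-\eta)_+$. Therefore
$$\int(q_t-\varphi)_+\le\int H_t(y)\int\bigl(\varphi(x-y)-\varphi(x)-\eta\bigr)_+dx\,dy .$$
The inner integral is at most $|y|^2\|\nabla\varphi\|^2/\eta$. It is also $o(|y|^2)$ as $y\to0$. To see this, write $\varphi=\varphi^1+\varphi^2$, with $\varphi^1$ Lipschitz and $\|\nabla\varphi^2\|$ arbitrarily small. For small $|y|$, the increments of $\varphi^1$ are below $\eta/2$, and the inner integral is at most $|y|^2\|\nabla\varphi^2\|^2/\eta$. Hence $\int(q_t-\varphi)_+=o(t)$.

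The upper limit of the cost as $j\to\infty$ is thus at most $C^{(1)}+tL(q)+o(t)$. This is strictly less than $C^{(1)}$ for small $t$. ∎
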